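\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{The Sequential Price of Continual Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that fits conflicting tasks one after another loses performance
relative to joint training. For linear regression with i.i.d.\ tasks of equal
curvature, Xu and Ma showed that its long-run loss is exactly twice the
optimum. We determine how far this law extends to tasks with convex solution
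sets, which include linear classification. The worst-case factor is four, and
unit-norm examples in the plane approach it. With curvature ratio $\kappa$,
the factor is $(1+\kappa)(1+1/\kappa)$ in place of $1+\kappa$. We also find the
exact worst-case factor under isotropic elastic weight consolidation (EWC) at
every strength. At equal curvature it is the square of the regression factor.
In the planar examples the excess loss comes from displacement of the
stationary mean, so averaging the weights does not remove it. Under exact
fitting at equal curvature, two tasks always obey the twofold law, three tasks
can approach the factor four, and the worst case among tasks of probability at
least $p$ is $4-\Theta(\sqrt p)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A continual learner trains on each task as it arrives, starting from the
parameters left by the previous one. If the tasks conflict, the parameters
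never settle, because fitting one task undoes some of the work done on the
others. Part of the resulting loss is unavoidable and would remain under joint
training. The rest is caused by training in sequence.

\citet{xu2026price} call these two parts the \emph{intrinsic loss} $R^\star$
and the \emph{sequential price}. They study exact fitting of i.i.d.\ linear
regression tasks and find a simple relation between the two. If all tasks have
the same curvature, the long-run loss is $2R^\star$, whatever the dimension,
the inputs or the targets. If curvatures vary by a factor $\kappa$, it is at
most $(1+\kappa)R^\star$. They point out that the sequential price makes sense
well beyond this model, while their bounds rely on its affine updates.

Classification is the closest setting in which the updates are not affine. The
parameters that classify a task with unit margin form a convex set, and exact
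fitting projects onto that set \citep{evron2023}. A classical online loss bound
gives the factor four for single unit-norm examples in any order
\citep{crammer2006}. That bound also applies to regression, where independent
sampling improves four to two. We ask whether independent sampling gives a
similar improvement for classification.

It gives none in the worst case. We construct i.i.d.\ streams of unit-norm
examples in the plane whose long-run squared hinge loss approaches $4R^\star$.
A rare example moves the classifier in one large step. The common examples then
move it back in many small steps, which cost almost nothing and carry it past
the joint optimum. The same construction gives the exact worst case for every
curvature range and every strength of isotropic EWC.

The planar streams have many tasks, some of them extremely rare, so we next ask
whether these features are needed. Three tasks suffice, although two do not.
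Rare tasks are necessary, and we determine how rare: coming within $\delta$ of
the factor four requires a task of probability $O(\delta^2)$, and probabilities
of that order are enough.

We make three contributions.
\begin{itemize}
\item We find the exact worst-case ratio of long-run loss to intrinsic loss for
convex tasks, with or without isotropic EWC, and show that planar
classification approaches it (Theorems~\ref{thm:exact} and~\ref{thm:ewc}).
\item We show that this worst case survives weight averaging, even at equal
curvature, where the stationary mean in regression is optimal
(Corollary~\ref{cor:average}).
\item We show that the twofold law holds for two tasks and fails by the full
amount for three, and we prove matching bounds $4-\Theta(\sqrt p)$ in terms of
the smallest task probability (Theorems~\ref{thm:three}
and~\ref{thm:frequency}).
\end{itemize}

\section{Setup}
\label{sec:setup}

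\subsection{Convex tasks and learning dynamics}

There are finitely many tasks. Task $i$ has a probability $p_i>0$, a nonempty
closed convex solution set $K_i\subseteq\R^d$, and a curvature $c_i\in[m,L]$,
where $0<m\le L$. Let $P_i$ be the Euclidean projection onto $K_i$. The
residual and loss of the task are
\[
g_i(w)=w-P_i(w),\qquad \ell_i(w)=c_i\|g_i(w)\|^2 .
\]
Isotropic EWC of strength $\lambda>0$ replaces the current parameter $u$ by the
minimizer of $\ell_i(w)+\lambda\|w-u\|^2$, which is
\[
S_i(u)=u-\gamma_i g_i(u),\qquad \gamma_i=\frac{c_i}{c_i+\lambda}.
\]
Setting $\lambda=0$ in this formula gives exact fitting, $S_i=P_i$. The tasks
$\tau_1,\tau_2,\dots$ are i.i.d., and $W_t=S_{\tau_t}(W_{t-1})$.

\paragraph{Regularity assumptions.}
We work under the following conditions.
\begin{itemize}
\item Initialization. $W_0$ is square integrable and independent of the tasks.
\item Attainment. The population loss $R(w)=\sum_ip_i\ell_i(w)$ has a minimizer
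$w_\star$.
\item Stability. The recursion has a stationary law with finite second moment.
\end{itemize}
The last two hold whenever $R$ is coercive (Lemma~\ref{lem:coercive}), which
for regression is the coverage assumption of \citet{xu2026price}. Below,
``stationary law'' always means one with finite second moment. There may be
several, and $W_\infty$ denotes a draw from any of them.

\subsection{Forgetting and population loss}

Following \citet{xu2026price}, we write
\[
F_T=\E\Big[\frac1{T-1}\sum_{s=1}^{T-1}\ell_{\tau_s}(W_T)\Big],\qquad
G_T=\E[R(W_T)],\qquad R^\star=R(w_\star)
\]
for forgetting, expected population loss and intrinsic loss.

\subsection{Classification as an instance of the task model}

A \emph{classification task} is a compact, linearly separable set of examples
$(x,y)$ with $y\in\{\pm1\}$. Its solution set is
\[
K=\{w: y\ip{x}{w}\ge1\text{ for every example }(x,y)\},
\]
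and exact fitting is the Sequential Max-Margin rule of \citet{evron2023}.
Different tasks need not be jointly separable.

For a \emph{single-example task} we take $c=\|x\|^2$. Its loss is then the
squared hinge loss $(1-y\ip xw)_+^2$. The update is the passive-aggressive rule
PA when $\lambda=0$ and the rule PA-II when $\lambda>0$ \citep{crammer2006}.
Affine sets $K_i$ give regression tasks.

\section{A Common Limit without Contraction}
\label{sec:limit}

In regression, two runs on the same task sequence approach each other. Convex
tasks need not have this property. Their residuals still approach each other,
and this is enough to define the sequential price.

\begin{theorem}[Common Limit for Convex Tasks]
\label{thm:limit}
For every $\lambda\ge0$, the value $G_\infty=\E[R(W_\infty)]$ is the same for
all stationary laws, and
\[
F_T\longrightarrow G_\infty,\qquad G_T\longrightarrow G_\infty .
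\]
\end{theorem}

The proof is a standard coupling and appears in Appendix~\ref{app:dynamics}.
The sequential price is $G_\infty-R^\star$. The rest of the paper bounds the
ratio $G_\infty/R^\star$.

\section{The Sequential Price of Exact Fitting}
\label{sec:exact}

Throughout this section $\lambda=0$. In regression, the ratio
$G_\infty/R^\star$ lies between $1+1/\kappa$ and $1+\kappa$, where $\kappa=L/m$
\citep{xu2026price}. For convex tasks, the worst case is the product of these
two numbers.

\begin{theorem}[Worst-Case Loss under Exact Fitting]
\label{thm:exact}
Let $\Gamma=(1+\kappa)(1+1/\kappa)$. Every task distribution satisfies
\[
G_\infty\le\Gamma R^\star .
\]
For every $\delta>0$, there is a distribution of single-example tasks in $\R^2$,
with $\|x\|^2\in\{m,L\}$ and $R^\star>0$, such that every stationary law
satisfies
\[
G_\infty\ \ge\ R(\E W_\infty)\ \ge\ (\Gamma-\delta)R^\star .
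\]
In particular, the worst-case factor for unit-norm examples is four.
\end{theorem}

\paragraph{Proof sketch.}
Take $m=L=1$. In stationarity, the expected squared distance to $w_\star$ does
not change. Together with convexity, this gives
\[
G_\infty\le2\,\E\ip{g_\tau(W_\infty)}{g_\tau(w_\star)}
\le2\sqrt{G_\infty R^\star}.
\]
In regression the residuals are affine and the middle expression equals
$2R^\star$. To reach $4R^\star$, the learner must meet a typical conflicting
task with twice the residual that $w_\star$ has.

Place positive examples on the unit circle, on a fine grid of angles between
$0$ and a constant multiple of $\eps$. Make each one much rarer than its
neighbor at the next larger angle. Add one negative example at angle $2\eps$,
rarer than all the others. A parameter near $o=(1,0)$ fits all positive
examples and has residual about $2$ on the negative one.

The learner instead waits near $v=(1,1/\eps)$, where that residual is about
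$4$. The negative example moves it along a chord of the circle centered at $o$
through $v$. The positive examples then act in order of frequency. Their
boundary lines pass close to $o$ and turn slowly, so they return the parameter
along the circle to $v$. The return has length about $4$, but its squared steps
sum to $O(\eps)$. Each negative example therefore costs about $16$, where joint
training pays about $4$. Appendix~\ref{app:worst} gives the full proof.

\subsection{The source of the price}

As in regression, the price splits into a term from mean displacement,
$R(\E W_\infty)-R^\star$, and a term from fluctuations,
$G_\infty-R(\E W_\infty)$. For regression at equal curvature the first term is
zero (Appendix~\ref{app:regression}). In Theorem~\ref{thm:exact} the second
term is at most $\delta R^\star$. Methods that only suppress fluctuations
therefore gain almost nothing.

\begin{corollary}[Weight Averaging Does Not Lower the Worst Case]
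\label{cor:average}
For the distributions in Theorem~\ref{thm:exact} and every initialization,
\[
\liminf_{T\to\infty}\ \E\,R\Big(\frac1T\sum_{t=1}^TW_t\Big)
\ge(\Gamma-\delta)R^\star .
\]
\end{corollary}

The proof is in Appendix~\ref{app:average}.

\subsection{How the number of tasks affects the price}

The planar construction uses more tasks as $\delta$ decreases. With one more
dimension, two tasks can do the work of all the positive examples.

\begin{theorem}[Two Tasks and Three Tasks]
\label{thm:three}
Let all curvatures equal one. Any two convex tasks satisfy $G_\infty=2R^\star$.
For every $\delta>0$, there is a distribution on three classification tasks in
$\R^3$, each with finitely many examples, such that $R^\star>0$ and
$G_\infty\ge(4-\delta)R^\star$.
\end{theorem}

The proof is in Appendix~\ref{app:three}.

\subsection{How task frequency affects the price}

Both constructions rely on very small probabilities. For $0<p\le1/2$, let
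$\Lambda(p)$ be the supremum of $G_\infty/R^\star$ over all dimensions and all
distributions with unit curvatures, $R^\star>0$ and $\min_ip_i\ge p$.

\begin{theorem}[Worst-Case Loss without Rare Tasks]
\label{thm:frequency}
For every $0<p\le1/2$,
\[
4-46\sqrt p\ \le\ \Lambda(p)\ \le\ 4-\frac{\sqrt p}{13}.
\]
The lower bound is achieved by classification tasks.
\end{theorem}

\paragraph{Proof sketch.}
If the ratio is $4-\eps^2$, each update is determined by the identity of its
task, up to a relative error $O(\eps)$. Later updates then barely react to
earlier ones, and a fitted task stays approximately fitted for about
$\eps^{-2}$ steps. If the task returns within that time, its update is much
smaller than usual. This happens with probability at least of order
$p\eps^{-2}$, and the error budget allows only probability $O(\eps^2)$. Hence
$\eps^2$ is at least of order $\sqrt p$.

For the lower bound, we use the $n$ half-spaces $\{w_i\ge1\}$ in $\R^n$ and a
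narrow cone around $-\one$. The learner stays near $-\one$, where the cone has
a cross-section of radius $\rho$. Projections onto the cone dissipate about
$\rho^{-2}$ per step, and the coordinates have variance about $\rho^2/n$. The
choice $\rho=n^{1/4}$ balances the two. Both proofs are in
Appendix~\ref{app:frequency}.

\section{EWC and the Squared Law}
\label{sec:ewc}

We now allow any $\lambda\ge0$ and define
\begin{equation}
\label{eq:Gamma}
\Gamma(m,L,\lambda)=
\begin{cases}
\Big(\dfrac{2(L+\lambda)}{L+2\lambda}\Big)^2
 &\text{if }L(L-m)\le2\lambda(m+\lambda),\\[3mm]
\dfrac{(m+L+2\lambda)^2}{mL+2\lambda(m+L)+3\lambda^2}
 &\text{otherwise.}
\end{cases}
\end{equation}
At $\lambda=0$ this is the constant of Theorem~\ref{thm:exact}.

\begin{theorem}[Worst-Case Loss under EWC]
\label{thm:ewc}
For all $0<m\le L$ and $\lambda\ge0$, both bounds in Theorem~\ref{thm:exact},
and also Corollary~\ref{cor:average}, hold for EWC of strength $\lambda$ with
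$\Gamma=\Gamma(m,L,\lambda)$.
\end{theorem}

Under weak regularization, the worst case mixes conflicting tasks of the two
extreme curvatures. Once $\lambda$ passes the threshold in~\eqref{eq:Gamma},
only the largest curvature matters.

\citet{xu2026price} weight their EWC penalty by the mean curvature matrix, whose
analogue for single-example tasks is $\E[xx^\top]$. For isotropic inputs this
agrees with our penalty after rescaling $\lambda$. The next result shows that
the worst case at equal curvature can be reached with such inputs.

\begin{corollary}[The Squared Law]
\label{cor:square}
Let all curvatures equal one. Regression tasks satisfy
\[
G_\infty=\Big(1+\frac1{1+2\lambda}\Big)R^\star ,
\]
whereas over convex tasks with $R^\star>0$,
\[
\sup\frac{G_\infty}{R^\star}=\Big(1+\frac1{1+2\lambda}\Big)^2 .
\]
The supremum is unchanged if we allow only single-example tasks in $\R^3$ with
$\|x\|=1$ and $\E[xx^\top]=I/3$.
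\end{corollary}

For large $\lambda$, the worst-case price is thus about $R^\star/\lambda$,
against $R^\star/(2\lambda)$ in regression. Guaranteeing the same small price
takes twice the regularization strength. The proofs are in
Appendix~\ref{app:worst}.

\section{Discussion and Scope}
\label{sec:discussion}

The table compares the largest values of $G_\infty/R^\star$ in the two models.
The first two regression entries are due to \citet{xu2026price}.

\begin{center}
\begin{tabular}{lcc}
\toprule
Setting & Regression & Convex tasks\\
\midrule
Exact fitting, equal curvature & $2$ & $4$\\
Exact fitting, curvature ratio $\kappa$ & $1+\kappa$ & $(1+\kappa)(1+1/\kappa)$\\
Exact fitting, equal curvature, $\min_ip_i\ge p$ & $2$ & $4-\Theta(\sqrt p)$\\
Isotropic EWC, unit curvature & $1+\frac1{1+2\lambda}$
 & $\big(1+\frac1{1+2\lambda}\big)^2$\\
\bottomrule
\end{tabular}
\end{center}

Independent sampling and projection updates are not enough for the twofold law.
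It also uses the fact that an affine residual commutes with expectation.
Without that, an i.i.d.\ stream can hold the learner at a biased point and make
a bound that is valid for every order asymptotically tight.

These are worst-case results. They do not predict the ratio on a particular
dataset, and the extremal distribution depends on $\lambda$. They concern the
squared hinge loss for single examples and the squared distance to the solution
set for larger tasks. We prove nothing about the misclassification rate. The
lower bound in Theorem~\ref{thm:frequency} uses dimension of order $1/p$ and
one task whose examples form a sphere. Its sharp constant remains open, as does
the dependence on $p$ in fixed dimension or for single-example tasks.

\section{Related Work}
\label{sec:related}

Our starting point is \citet{xu2026price}, who introduced the sequential price
and proved the twofold law, the curvature bounds and a large-$\lambda$ expansion
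for regression. The projection view of continual learning was developed by
\citet{evron2022} for regression and by \citet{evron2023} for classification,
and extended to homogeneous networks by \citet{schliserman2026deep}. These
three works assume a common solution, so $R^\star=0$. \citet{jung2025} treat
jointly non-separable tasks in cyclic order, with a fixed budget of gradient
steps per task.

\citet{crammer2006} prove cumulative loss bounds for arbitrary sequences of
single examples. In our notation they give the factor $4$ for PA with unit-norm
inputs and $1+L/\lambda$ for PA-II. Our results show that the first constant is
optimal even for i.i.d.\ data, and replace the second by the exact
value~\eqref{eq:Gamma}. The updates are also stochastic gradient steps on smooth
convex functions. Recent bounds for such steps
\citep{cortild2025,schliserman2026sgd} apply to conflicting tasks and give
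finite-time guarantees. Their optimality statements concern the term that
decays with time, whereas we determine the term that persists.

For random projections onto sets with empty intersection, \citet{hermer2023}
prove convergence in distribution when a stationary law exists. For cyclic
projections, two sets lead to a closest pair \citep{cheney1959}, while the limit
cycles of three or more sets have no variational characterization
\citep{baillon2012}. Theorem~\ref{thm:three} is a quantitative stochastic
counterpart of that contrast.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system. The proofs have
not been independently checked.

\appendix

\section{New Results and Borrowed Tools}

The main contributions are the stationary lower bounds and the upper bound in
Theorem~\ref{thm:frequency}. The upper bound in Theorem~\ref{thm:ewc} is the
squared-distance potential argument of \citet{crammer2006} with an optimized
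multiplier. In stationarity it is the convex form of the energy balance used by
\citet{xu2026price}. That many small projections can rotate a vector with little
loss of norm is classical. \citet{hundal2004} showed that two convex sets can
produce such a rotation, and our three-task example uses an epigraph and a flat
set in the manner of \citet{matouskova2003}. Comparing trajectories that differ
in one task is standard in stability analysis \citep{hardt2016}, and versions of
this comparison appear in \citet{xu2026price} and \citet{schliserman2026sgd}.

\section{Dynamics and the Common Limit}
\label{app:dynamics}

This section records two standard inequalities, proves
Theorem~\ref{thm:limit}, and computes the regression benchmark.

\subsection{Projection inequalities}

\begin{lemma}[One update]
\label{lem:projection}
For any task, with its index suppressed, and all $u,v\in\R^d$,
\begin{align}
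\|S(u)-v\|^2&\le\|u-v\|^2-\gamma(2-\gamma)\|g(u)\|^2+2\gamma\ip{g(u)}{g(v)},
\label{eq:energy}\\
\|S(u)-S(v)\|^2&\le\|u-v\|^2-\gamma\|g(u)-g(v)\|^2 .
\label{eq:firm}
\end{align}
Equality holds in~\eqref{eq:energy} if $K$ is affine, or if $K$ is a half-space
and $v\notin K$.
\end{lemma}

\begin{proof}
Convexity gives $\ip{g(u)}{P(u)-P(v)}\ge0$, with equality in the two stated
cases. Equivalently, $\ip{g(u)}{u-v}\ge\ip{g(u)}{g(u)-g(v)}$. Expanding
$\|u-v-\gamma g(u)\|^2$ proves~\eqref{eq:energy}. Adding the same inequality
with $u$ and $v$ exchanged gives
$\ip{g(u)-g(v)}{u-v}\ge\|g(u)-g(v)\|^2$. Expanding again and using
$2-\gamma\ge1$ proves~\eqref{eq:firm}.
\end{proof}

\begin{lemma}[Coercivity implies stability]
\label{lem:coercive}
If $R(w)\to\infty$ as $\|w\|\to\infty$, then $R$ has a minimizer and the
recursion has a stationary law with finite second moment.
\end{lemma}

\begin{proof}
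A minimizer exists by continuity. The function $\sqrt R$ is convex and
coercive, so $R(w)\ge a\|w\|^2-b$ for some $a,b>0$. Apply~\eqref{eq:energy}
with $v=0$ and use $2\ip{g(u)}{g(0)}\le\frac12\|g(u)\|^2+2\|g(0)\|^2$. For some
$a',b'>0$,
\[
\E\|W_t\|^2\le\E\|W_{t-1}\|^2-a'\,\E R(W_{t-1})+b' .
\]
Summing shows that the Ces\`aro averages of the laws of $W_t$ have bounded
second moments. They therefore have a weak limit point, which has finite second
moment. It is stationary by the Krylov--Bogolyubov argument, since the updates
are continuous.
\end{proof}

\subsection{The common limit}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Draw $V_0$ independently from a stationary law and run $V_t$ on the same tasks
as $W_t$. Summing~\eqref{eq:firm} gives
\[
\sum_{t\ge0}\sum_ip_i\gamma_i\,\E\|g_i(W_t)-g_i(V_t)\|^2\le\E\|W_0-V_0\|^2 .
\]
Thus $\ell_i(W_t)-\ell_i(V_t)\to0$ in $L^1$ for each $i$, and
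$G_T\to\E R(V_0)$. Since $G_T$ does not depend on the chosen stationary law,
neither does this limit. The variables $\ell_i(V_t)$ are identically
distributed, so the variables $\ell_i(W_t)$ are uniformly integrable. If
$\widehat p_{T,i}$ is the frequency of task $i$ among the first $T-1$ arrivals,
then
\[
F_T-G_T=\sum_i\E\big[(\widehat p_{T,i}-p_i)\,\ell_i(W_T)\big].
\]
This tends to zero by the law of large numbers and uniform integrability.
\end{proof}

\subsection{The regression benchmark}
\label{app:regression}

Suppose all $K_i$ are affine and all curvatures are equal, so that all
$\gamma_i$ have a common value $\gamma$. Let $\mu=\E W_\infty$. Each $g_i$ is
affine, so stationarity gives $\sum_ip_ig_i(\mu)=0$. Hence $\nabla R(\mu)=0$
and $R(\mu)=R^\star$. Taking expectations in the equality~\eqref{eq:energy}
with $u=W_\infty$ and $v=\mu$ gives $(2-\gamma)G_\infty=2R^\star$. With
$\gamma=1/(1+\lambda)$, this is the first formula of
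Corollary~\ref{cor:square}. It is the familiar misadjustment formula for
normalized least-mean-squares filters.

\section{The Worst-Case Factor}
\label{app:worst}

This section proves Theorem~\ref{thm:ewc}, which contains
Theorem~\ref{thm:exact}, and both corollaries. We prove the upper bound, read
off the residuals for which it is tight, and then build a stream with those
residuals.

\subsection{The upper bound}

Define
\[
\theta=\min\Big\{\frac{2(L+\lambda)^2}{L+2\lambda},\ m+L+2\lambda\Big\},
\qquad D(c)=\theta(c+2\lambda)-(c+\lambda)^2 .
\]
The first entry attains the minimum exactly when
$L(L-m)\le2\lambda(m+\lambda)$. Call this Case I and its complement Case II. In
Case I, $D(L)=(L+\lambda)^2$. In Case II,
$D(L)=D(m)=mL+2\lambda(m+L)+3\lambda^2$. In both cases $\Gamma=\theta^2/D(L)$,
and for $c\in[m,L]$,
\[
D(c)-D(L)=(L-c)(c+L+2\lambda-\theta)\ge0 .
\]
For $\gamma=c/(c+\lambda)$ and real $x,r$, completing the square gives
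\begin{equation}
\label{eq:square}
cx^2+\theta\big[2\gamma xr-\gamma(2-\gamma)x^2\big]
=c\Big[\frac{2\theta xr}{c+\lambda}-\frac{D(c)x^2}{(c+\lambda)^2}\Big]
\le\frac{\theta^2}{D(c)}\,cr^2\le\Gamma cr^2 .
\end{equation}
Take $x=\|g_i(u)\|$ and $r=\|g_i(v)\|$. By~\eqref{eq:energy} and
Cauchy--Schwarz,
\[
\ell_i(u)+\theta\big(\|S_i(u)-v\|^2-\|u-v\|^2\big)\le\Gamma\,\ell_i(v).
\]
Now set $u=W_\infty$ and $v=w_\star$, and draw $i$ independently. The term in
parentheses has mean zero, so $G_\infty\le\Gamma R^\star$.

\subsection{The extremal residuals}

Replacing $(x,w,\lambda)$ by $(x/\sqrt m,\sqrt m\,w,\lambda/m)$ preserves
losses, dynamics and $\Gamma$. We may therefore assume $m=1$.

Let $\mathcal C=\{L\}$ in Case I and $\mathcal C=\{1,L\}$ in Case II, where
necessarily $L>1$. For $c\in\mathcal C$, put
\[
\gamma_c=\frac c{c+\lambda},\qquad r_c=1+\frac1{\sqrt c},\qquad
t_c=\frac{\theta(c+\lambda)}{D(c)},
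\]
\[
b_c=2\gamma_ct_c-\gamma_c(2-\gamma_c)t_c^2
=\frac{c\,\theta\,\big[\theta(c+2\lambda)-2(c+\lambda)^2\big]}{D(c)^2}.
\]
Equality holds throughout~\eqref{eq:square} at $x=t_cr$, so
$ct_c^2+\theta b_c=\Gamma c$. In Case I, $b_L=0$. In Case II, $b_L<0$ by the
definition of $\theta$, and $b_1>0$ because $\theta>2(1+\lambda)$. In either
case there is a probability vector $\pi$ on $\mathcal C$ with positive entries
such that
\begin{equation}
\label{eq:balance}
\sum_c\pi_cr_c^2b_c=0,\qquad\text{and hence}\qquad
\sum_c\pi_c\,c\,t_c^2r_c^2=\Gamma\sum_c\pi_c\,c\,r_c^2 .
\end{equation}
Finally, $b_L\le0$ gives $t_L\ge2/(2-\gamma_L)>1$.

\subsection{Two lemmas}

The first lemma shows that approximately ordered updates act like a single
sweep of projections.

\begin{lemma}[Ordered updates]
\label{lem:ordered}
Let $a_0,\dots,a_n$ be unit vectors with nonnegative pairwise inner products.
Put $h_k(w)=1-\ip{a_k}w$, let $Q_k$ project onto $\{h_k\le0\}$, and let
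$\Phi=Q_n\circ\dots\circ Q_0$. Consider a path
\[
w^t=w^{t-1}+\sum_k\alpha_k^ta_k,\qquad \alpha_k^t\ge0,\qquad t=1,\dots,T .
\]
Let $\eta\ge0$. Suppose that $h_k(w^T)\le\eta$ for all $k$, and that
$\alpha_k^t>0$ implies both $h_k(w^t)\ge0$ and $h_j(w^{t-1})\le\eta$ for all
$j<k$. Then $\|w^T-\Phi(w^0)\|\le(n+1)^2\eta$.
\end{lemma}

\begin{proof}
Adding a nonnegative multiple of any $a_j$ does not increase any $h_k$. Put
$B_k=\sum_t\alpha_k^t$, $y_{-1}=w^0$ and $y_k=y_{k-1}+B_ka_k$, so that
$y_n=w^T$.

Let $t\ge0$ be the first time with $h_k(w^t)\le\eta$. No index above $k$ is used
in steps $1,\dots,t$. Therefore
\[
\eta\ge h_k(w^t)\ge h_k(y_k)=h_k(y_{k-1})-B_k .
\]
Next suppose $B_k>0$, and let $t$ be the last step that uses $k$. For $j<k$ we
have $h_j(w^{t-1})\le\eta$. Each step $s$ that uses $j$ lowers $h_j$ by at least
$\alpha_j^s$ and leaves it nonnegative, so $\sum_{s\ge t}\alpha_j^s\le\eta$.
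Consequently
\[
0\le h_k(w^t)\le h_k(y_{k-1})+k\eta-B_k .
\]
The two bounds give
$\|y_k-Q_k(y_{k-1})\|=|B_k-h_k(y_{k-1})_+|\le(n+1)\eta$. Since the $Q_k$ are
nonexpansive, summing these errors proves the claim.
\end{proof}

For the second lemma, divide the tasks into \emph{rare} and \emph{common} ones,
and suppose the common tasks have a shared solution. Let $\omega>0$ be the total
probability of the rare tasks. Let $J$ be a task conditioned to be rare. Let
$\Psi$ be the composition of the updates that precede the first rare arrival in
a fresh stream.

\begin{lemma}[One cycle]
\label{lem:cycle}
Let $W$ have a stationary law, and let $W,J,\Psi$ be independent. Then
$W'=\Psi(S_J(W))$ has the same law as $W$. For any point $v$, with
$e=\Psi(S_J(v))-v$,
\[
\E\big[\gamma_J\|g_J(W)-g_J(v)\|^2\big]
\le2\ip{\E W-v}{\E e}+2\,\E\ip{W'-W}{e}.
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $W$, and let $\mathsf R$ and $\mathsf C$ be the kernels
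of one rare and one common update. Iterating
$\nu=\omega\nu\mathsf R+(1-\omega)\nu\mathsf C$ gives
$\nu=\sum_{k\ge0}\omega(1-\omega)^k\nu\mathsf R\mathsf C^k$, which is the law of
$W'$. Common updates do not increase the distance to their shared solution, so
$e$ is bounded. By~\eqref{eq:firm},
\[
\|W'-v-e\|^2\le\|W-v\|^2-\gamma_J\|g_J(W)-g_J(v)\|^2 .
\]
Take expectations, cancel $\E\|W'-v\|^2=\E\|W-v\|^2$, and drop $\E\|e\|^2$.
This bounds the left side of the claim by $2\E\ip{W'-v}e$. Finally, $W$ is
independent of $e$.
\end{proof}

\subsection{The planar construction}
\label{app:planar}

Put $\beta_c=(t_c-1)r_c$, and fix an integer $A>1+\max_ct_cr_c$. Then
$0<\beta_L<A$. Let $1/\eps$ be a large integer, let $n=A/\eps$, and write
$a(\phi)=(\cos\phi,\sin\phi)$. The tasks are as follows, with $q\in(0,1)$ to be
chosen after $\eps$.
\begin{itemize}
\item For $k=0,\dots,n$, a common task has input $a_k=a(\phi_k)$, where
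$\phi_k=(n-k)\eps^2$, and label $+1$. Its solution set is
$H_k=\{w:\ip{a_k}w\ge1\}$, and its weight is $q^k$.
\item For $c\in\mathcal C$, a rare task has input $\sqrt c\,a(\beta_c\eps)$ and
label $-1$. Its weight is $\pi_cq^{n+1}$. The distance to its solution set is
$\xi_c(w)_+$, where $\xi_c(w)=\ip{a(\beta_c\eps)}w+1/\sqrt c$. We write $S_c$
for its update.
\end{itemize}
Probabilities are proportional to weights. Every task has probability at least
$\omega\min_c\pi_c$. Constants in $O(\cdot)$ depend only on $L$ and $\lambda$,
and not on $\eps$, $q$ or the stationary law. Write $w=(w^{(1)},w^{(2)})$ and
\[
o=(1,0),\qquad v=(1,1/\eps),\qquad w^\circ=(1/\cos(A\eps),\,0).
\]
Then
\[
\xi_c(o)=r_c+O(\eps^2),\qquad \xi_c(w^\circ)=r_c+O(\eps^2),\qquad
\xi_c(v)=t_cr_c+O(\eps^2).
\]
Since $w^\circ$ lies in every $H_k$,
\begin{equation}
\label{eq:Rstar}
R^\star\le\omega\Big(\sum_c\pi_c\,c\,r_c^2+O(\eps^2)\Big).
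\end{equation}

\paragraph{Step 1: moment bounds.}
Let $M(w)=1+\dist(w,H_0)+\dist(w,H_n)+\xi_L(w)_+$. Both $\ip{a_0}w$ and
$\ip{a_n}w$ are at least $-M(w)$, and $\ip{a(\beta_L\eps)}w\le M(w)$. Moreover,
$a(\beta_L\eps)$ is a linear combination of $a_0$ and $a_n$ whose coefficients
tend to the positive numbers $\beta_L/A$ and $1-\beta_L/A$. Hence both inner
products are $O(M(w))$ in absolute value, and
\begin{equation}
\label{eq:coercive}
|w^{(1)}|+\eps|w^{(2)}|=O(M(w)).
\end{equation}
So $R$ is coercive. The same linear combination shows that $\xi_L>0$ on
$H_0\cap H_n$, so $R^\star>0$.

Take $W,J,\Psi,W'$ as in Lemma~\ref{lem:cycle}. The upper bound
and~\eqref{eq:Rstar} give $G_\infty=O(\omega)$, and therefore
$\E M(W)^2=O(1)$. We claim that
\begin{equation}
\label{eq:moments}
\E\|W-v\|^2=O(\eps^{-2}),\qquad \E\,\xi_c(W)^2=O(1),\qquad
\E\|W'-W\|^2=O(1).
\end{equation}
The first two bounds follow from~\eqref{eq:coercive}. For the third,
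$W'-S_J(W)$ is a nonnegative combination of the $a_k$, each of which has first
coordinate at least $1/2$. Its norm is thus at most twice its first coordinate,
which gives
\[
\|W'-W\|\le2|W'^{(1)}|+2|W^{(1)}|+3|\xi_J(W)| .
\]
The claim follows because $W'$ and $W$ have the same law.

\paragraph{Step 2: one ordered sweep.}
Let $v_c=S_c(v)=v-\gamma_c\xi_c(v)\,a(\beta_c\eps)$. The equality case
of~\eqref{eq:energy}, with reference point $o$, gives
\[
\|v_c-o\|^2=\eps^{-2}+r_c^2b_c+O(\eps^2).
\]
Also $\ip{a_0}{v_c}\ge1+A-t_cr_c-O(\eps^2)\ge1$, so $v_c\in H_0$. With the
notation of Lemma~\ref{lem:ordered}, set $u_0=v_c$ and
$u_k=Q_k(u_{k-1})=u_{k-1}+s_ka_k$, so that $u_n=\Phi(v_c)$. The distance to
$w^\circ$ does not increase, so $\|u_k\|=O(1/\eps)$. Since
$u_{k-1}\in H_{k-1}$,
\[
0\le s_k\le\|a_k-a_{k-1}\|\,\|u_{k-1}\|=O(\eps).
\]
If $s_k>0$, then $\ip{a_k}{u_k}=1$. In all cases, therefore,
\[
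\|u_k-o\|^2-\|u_{k-1}-o\|^2=2s_k(1-\cos\phi_k)-s_k^2=O(\eps^2).
\]
Summing the $A/\eps$ steps gives $\|u_n-o\|^2=\eps^{-2}+r_c^2b_c+O(\eps)$.

The second coordinate of $u_k$ starts above $1$ and never decreases. The first
starts below $1$. After a nonzero step,
\[
u_k^{(1)}\cos\phi_k=1-u_k^{(2)}\sin\phi_k\le1-\sin\phi_k\le\cos\phi_k ,
\]
so the first coordinate never exceeds $1$. As $u_n\in H_n=\{w^{(1)}\ge1\}$, we
get $u_n^{(1)}=1$ and $u_n^{(2)}=\|u_n-o\|$. It follows that
\[
e_c:=\Phi(v_c)-v=\Big(0,\ \tfrac12\eps\,r_c^2b_c+O(\eps^2)\Big).
\]
Thus $\|e_c\|=O(\eps)$, and~\eqref{eq:balance} gives
$\|\sum_c\pi_ce_c\|=O(\eps^2)$.

\paragraph{Step 3: the random stream follows the sweep.}
Fix $\eps$ and an integer $N\ge1$. An arrival conditioned to be rare, or common
with index at least $k$, is task $k$ with probability at least $1-q$. So with
probability at least $1-(n+1)Nq$, each common task $k$ arrives $N$ times before
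any common task of larger index and before any rare task.

Update $k$ multiplies $(h_k)_+$ by $\lambda/(1+\lambda)$ and increases no $h_j$.
If it moves the parameter, it leaves $h_k\ge0$. On the event above, the path
from $v_c$ to $\Psi(v_c)$ therefore satisfies Lemma~\ref{lem:ordered} with
\[
\eta=\Big(\frac\lambda{1+\lambda}\Big)^N\max_k|h_k(v_c)| .
\]
Hence $\Psi(v_c)\to\Phi(v_c)$ in probability as $q\to0$. The convergence also
holds in $L^2$, since $\|\Psi(v_c)-w^\circ\|\le\|v_c-w^\circ\|$. Choose $q$ so
that $e=\Psi(S_J(v))-v$ satisfies $\E\|e-e_J\|^2\le\eps^4$. By Step 2,
\begin{equation}
\label{eq:return}
\E\|e\|^2=O(\eps^2),\qquad \|\E e\|=O(\eps^2).
\end{equation}

\paragraph{Step 4: the stationary loss.}
Insert~\eqref{eq:moments} and~\eqref{eq:return} into Lemma~\ref{lem:cycle}. For
each $c\in\mathcal C$,
\[
\E\big(\xi_c(W)_+-\xi_c(v)\big)^2=O(\eps).
\]
Since $\xi_c(v)\to t_cr_c>0$, this gives $\Pr(\xi_c(W)<0)=O(\eps)$. By
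Cauchy--Schwarz and~\eqref{eq:moments}, the negative part of $\xi_c(W)$ has mean
$O(\sqrt\eps)$. The function $\xi_c$ is affine, so
$\xi_c(\E W)=t_cr_c+O(\sqrt\eps)$. By Jensen's inequality,
\[
G_\infty\ge R(\E W)\ge
\omega\Big(\sum_c\pi_c\,c\,t_c^2r_c^2-O(\sqrt\eps)\Big).
\]
With~\eqref{eq:balance} and~\eqref{eq:Rstar}, we obtain
$R(\E W)\ge(\Gamma-O(\sqrt\eps))R^\star$. This proves the lower bounds in
Theorems~\ref{thm:exact} and~\ref{thm:ewc}.\qed

\subsection{Weight averaging}
\label{app:average}

\begin{proof}[Proof of Corollary~\ref{cor:average}, for every $\lambda\ge0$]
Coupling with a stationary run shows that $\sup_t\E\|W_t\|^2<\infty$. Let
$\nu_T$ be the average of the laws of $W_1,\dots,W_T$. Every subsequence of
$(\nu_T)$ has a further subsequence that converges weakly to a stationary law.
The means also converge, since second moments are bounded. By Jensen's
inequality, the expected loss of the averaged weights is at least the value of
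$R$ at the mean of $\nu_T$. The claim follows because the lower bound on
$R(\E W_\infty)$ holds for every stationary law.
\end{proof}

\subsection{Isotropic inputs}

\begin{proof}[Proof of Corollary~\ref{cor:square}]
The two formulas follow from Appendix~\ref{app:regression} and
Theorem~\ref{thm:ewc}. For the last claim, start from the planar distribution
with $m=L=1$.

We first find a compactly supported stationary law. Boundedness of successive
projections is classical \citep{aharoni1984}, and in the plane there is a short
argument. Each boundary line is at distance one from the origin. Let $d_i$ be a
unit vector along line $i$, and put
\[
B=\{w:\|w\|^2\le\varrho^2+1,\ |\ip{d_i}w|\le\varrho\text{ for all }i\}.
\]
If $w\in B$, its projection $w'$ onto line $i$ has $\|w'\|^2\le\varrho^2+1$.
The value $|\ip{d_j}{w'}|$ is at most $\varrho$ if lines $i$ and $j$ are
parallel, and at most $1+\varrho|\ip{d_i}{d_j}|$ otherwise. So $w'\in B$ when
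$\varrho$ is large. As $B$ is convex, every update preserves it. Hence $B$
supports a stationary law $\nu$. Enlarging $\varrho$, we may assume
$w_\star\in B$.

Let $x^\perp$ be the rotation of $x$ by a right angle. Replace each example
$(x,y)$ by the three examples
\[
\big((x,0),\,y\big),\qquad \big((x^\perp,1)/\sqrt2,\,+1\big),\qquad
\big((-x^\perp,1)/\sqrt2,\,+1\big),
\]
each with a third of its probability. The three inputs form an orthonormal
basis, so the new second-moment matrix is $I/3$. For large $z$, the last two
examples have zero loss on $B\times\{z\}$. Thus $\nu\otimes\delta_z$ is
stationary and $(w_\star,z)$ is optimal. Both $G_\infty$ and $R^\star$ are
divided by three, so their ratio is unchanged.
\end{proof}

\section{Two Tasks and Three Tasks}
\label{app:three}

This section proves Theorem~\ref{thm:three}. Here $\lambda=0$ and all curvatures
equal one.

\subsection{Two tasks}

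For any $u_1,u_2$, the minimum over $w$ of $p_1\|w-u_1\|^2+p_2\|w-u_2\|^2$ is
$p_1p_2\|u_1-u_2\|^2$. Hence $R^\star=p_1p_2\dist(K_1,K_2)^2$, and the points
$u_i=P_i(w_\star)$ form a closest pair. In particular, $P_1(u_2)=u_1$ and
$P_2(u_1)=u_2$. The law $p_1\delta_{u_1}+p_2\delta_{u_2}$ is therefore
stationary, and its loss is $2p_1p_2\|u_1-u_2\|^2=2R^\star$. By
Theorem~\ref{thm:limit}, this is $G_\infty$.\qed

\subsection{Three tasks}

Use the notation of Appendix~\ref{app:planar} with $L=1$ and $\lambda=0$. There
is one rare example, with $r_L=t_L=2$. For $(w,z)\in\R^2\times\R$ and
$0<q\le1/2$, define
\[
K^1=\{z\le0\},\qquad
K^2=\{z\ge q^{k+1}h_k(w)\text{ for }k=0,\dots,n\},\qquad
K^3=\{\xi_L(w)\le0\}.
\]
The rare task $K^3$ has probability $\omega\le q^{2n+2}$. The other two share
the remaining probability equally.

The point $(0,0,q^{n+1}/2)$ violates every defining inequality. If we take it
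as the origin, each inequality can be scaled to the form $y\ip x\cdot\ge1$. So
these are classification tasks. We keep the original coordinates and
verify~\eqref{eq:Rstar}, \eqref{eq:moments} and~\eqref{eq:return}, with $(v,0)$
in place of $v$. Step 4 then applies without change.

\paragraph{Intrinsic loss and moments.}
The point $(w^\circ,0)$ lies in $K^1\cap K^2$, which gives~\eqref{eq:Rstar}. Let
$\delta_j$ be the distance from $(w,z)$ to $K^j$. Then $z\le\delta_1$ and
$q^{k+1}h_k(w)\le z+2\delta_2$. Hence
\[
h_k(w)_+\le q^{-n-1}(\delta_1+2\delta_2),\qquad
|z|\le\delta_1+2\delta_2+|h_n(w)| .
\]
Together with Step 1, these bounds show that $R$ is coercive and $R^\star>0$.
In stationarity, $G_\infty\le4R^\star=O(\omega)$ gives
$\E\delta_1^2+\E\delta_2^2=O(\omega)$ and $\E\delta_3^2=O(1)$. Since
$\omega\le q^{2n+2}$, both $M(w)$ and $z$ have second moment $O(1)$. Common
updates move $w$ by nonnegative combinations of the $a_k$, so the proof
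of~\eqref{eq:moments} carries over.

\paragraph{The return path.}
Start from $(v_L,0)$. Repeating a projection has no effect, so the common
updates alternate between $K^2$ and $K^1$. By the optimality conditions for
projection onto a polyhedron, one round has the form
\[
(w,0)\mapsto(w',z)\mapsto(w',0),\qquad
w'=w+\sum_k\alpha_ka_k,\qquad z=\sum_kq^{-k-1}\alpha_k,
\]
where $\alpha_k\ge0$, and $\alpha_k>0$ implies $q^{k+1}h_k(w')=z>0$.

The number $B=\max_k|h_k(v_L)|$ bounds every $h_k$ from above along the path.
Suppose $\alpha_k>0$. Then $\|w'-w\|\le z\le qB$. For $j<k$, membership in
$K^2$ gives $h_j(w')\le q^{k-j}h_k(w')\le qB$, and so $h_j(w)\le2qB$.

Alternating projections between two intersecting closed convex sets in finite
dimension converge to a point of their intersection \citep{cheney1959}. Call
the limit $(w^\infty,0)$, so that $h_k(w^\infty)\le0$ for all $k$.
Lemma~\ref{lem:ordered} applies with $\eta=2qB$ to every sufficiently long
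initial segment of the path. Therefore
\[
\|w^\infty-\Phi(v_L)\|\le2(n+1)^2qB .
\]
Choose $q$ to make this at most $\eps^2/2$. As $\omega\to0$, the number of
rounds before a rare arrival tends to infinity in probability. The path is
bounded, so we can choose $\omega$ such that $\Psi(v_L,0)$ is within $\eps^2/2$
of $(w^\infty,0)$ in $L^2$. With Step 2, this proves~\eqref{eq:return}.\qed

\section{The Price without Rare Tasks}
\label{app:frequency}

This section proves Theorem~\ref{thm:frequency}. Again $\lambda=0$ and all
curvatures equal one. We abbreviate $G=G_\infty$. Other notation is local to
each subsection.

\subsection{The upper bound}

Write $|X|=(\E\|X\|^2)^{1/2}$ for a random vector $X$. Start a stationary run at
$W_{-1}$, with tasks $\tau_0,\tau_1,\dots$. Let $\bar g_i=\E g_i(W_{-1})$, and
split each step as
\[
W_{t-1}-W_t=g_{\tau_t}(W_{t-1})=r_t+\delta_t,\qquad r_t=\bar g_{\tau_t}.
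\]
Then $\E[\delta_t\mid\tau_t]=0$. The $r_t$ are i.i.d., and they have mean zero
by stationarity. Taking expectations in~\eqref{eq:energy} with $v=w_\star$
gives
\[
|r_0|^2+|\delta_0|^2=G\le2\,\E\ip{r_0}{g_{\tau_0}(w_\star)}
\le2|r_0|\sqrt{R^\star}.
\]
In particular $|r_0|>0$. Rescale space so that $|r_0|=1$, and put
$\eps=|\delta_0|$. Then $G=1+\eps^2$ and $G^2\le4R^\star$, so
\begin{equation}
\label{eq:deficit}
\frac G{R^\star}\le\frac4{1+\eps^2}.
\end{equation}
We bound $\eps$ from below through $x_t=g_{\tau_0}(W_t)$, the residual of a task
$t$ steps after it was fitted.

\paragraph{A fitted task is forgotten slowly.}
Skip task $\tau_0$ by setting $\widetilde W_0=W_{-1}$ and
$\widetilde W_t=P_{\tau_t}(\widetilde W_{t-1})$. Each $\widetilde W_t$ has the
stationary law and is independent of $\tau_0$. Let $D_t=\widetilde W_t-W_t$.
Projections are nonexpansive, so $|D_t|^2\le|D_0|^2=1+\eps^2$. Since $r_0$ has
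mean zero and is independent of $\widetilde W_t$ and $W_{-1}$,
\[
\E\ip{r_0}{D_t}=\E\ip{r_0}{W_{-1}-W_t}
=1+\sum_{s=1}^t\E\ip{r_0}{\delta_s}
=1+\E\Big\langle\sum_{s=0}^{t-1}r_s,\ \delta_t\Big\rangle
\ge1-\eps\sqrt t .
\]
The third equality uses stationarity. It follows that
$|r_0-D_t|^2\le\eps^2+2\eps\sqrt t$. Moreover,
\[
\|x_t\|\le\|W_t-P_{\tau_0}(\widetilde W_t)\|
=\|g_{\tau_0}(\widetilde W_t)-D_t\|,\qquad
|g_{\tau_0}(\widetilde W_t)-r_0|=\eps .
\]
The triangle inequality now gives
\begin{equation}
\label{eq:slow}
|x_t|\le2\eps+\big(2\eps\sqrt t\,\big)^{1/2}.
\end{equation}

\paragraph{Tasks return.}
For an integer $T\ge1$, let
\[
Z=\sum_{s=0}^{T-1}\Big(\frac{\mathbf 1\{\tau_s=\tau_T\}}{p_{\tau_T}}-1\Big).
\]
Given $\tau_T$, the summands are independent and centered, with variance at most
$1/p$. So $|Zr_T|\le\sqrt{T/p}$. Averaging over $\tau_T$ first, and then using
stationarity,
\[
\E\Big[\frac{\mathbf 1\{\tau_s=\tau_T\}}{p_{\tau_T}}\ip{r_T}{\delta_T}\Big]
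=\E\ip{r_s}{g_{\tau_s}(W_{T-1})-r_s}
=\E\ip{r_0}{x_{T-1-s}}-1 .
\]
Since $\E\ip{r_T}{\delta_T}=0$, summing over $s$ yields
\[
\sum_{t=0}^{T-1}(1-|x_t|)\le-\E\ip{Zr_T}{\delta_T}\le\eps\sqrt{T/p}.
\]
Combining this with~\eqref{eq:slow},
\[
1\le2\eps+\big(2\eps\sqrt{T-1}\,\big)^{1/2}+\frac\eps{\sqrt{pT}} .
\]
Take $T=\lceil p^{-1/2}\rceil$ and put $k=\eps p^{-1/4}$. Then
$1\le3k+\sqrt{2k}$, which forces $k>1/7$. Thus $\eps^2\ge\sqrt p/49$,
and~\eqref{eq:deficit} gives
\[
\frac G{R^\star}\le4-\frac{4\sqrt p}{49+\sqrt p}\le4-\frac{\sqrt p}{13}.
\]
This proves the upper bound.\qed

\subsection{The lower bound}

If $p>1/288$, the claimed bound is below $2$, and two equally likely conflicting
tasks suffice. Otherwise put
\[
n=\lfloor1/(2p)\rfloor\ge144,\qquad \rho=n^{1/4},\qquad
\eta=n^{-1/2}\le1/12 .
\]
For $w\in\R^n$, define
\[
y(w)=-\frac1n\sum_iw_i,\qquad u(w)=w+y(w)\one,\qquad N(w)=\|u(w)\| .
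\]
The cone $K_0=\{w:N(w)\le\rho\,y(w)\}$ has probability $1/2$. Each half-space
$K_i=\{w:w_i\ge1\}$, for $i=1,\dots,n$, has probability $1/(2n)\ge p$.

With the origin moved to $\one/2$, these are classification tasks. Task $i$ has
the positive example $2e_i$. Task $0$ has the negative examples $2(\one/n+u)$,
where $u\perp\one$ and $\|u\|=1/\rho$. We keep the original coordinates.

Write $h_i(w)=(1-w_i)_+$ and $\bar h=\frac1n\sum_ih_i$, so that
$\bar h\ge(1+y)_+$. On a sublevel set of $R$, both $y$ and $N-\rho y$ are bounded
above, which bounds $w$. So $R$ is coercive. The cone requires $y\ge0$ and the
half-spaces together require $y\le-1$. Therefore
\[
0<R^\star\le R(0)=\tfrac12,\qquad G\le4R^\star\le2 .
\]
Let $W$ be stationary and let $I$ be uniform on $\{1,\dots,n\}$ and independent
of $W$. The next parameter is, with equal probability,
\[
P_0(W)=:W+\Delta\qquad\text{or}\qquad W^+:=W+h_I(W)e_I .
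\]
We use stationarity of the means of $\|w\|^2$, $y(w)$ and $N(w)$.

\paragraph{Three balance equations.}
Projection onto a cone lowers $\|w\|^2$ by the squared distance to the cone.
Task $i$ changes $\|w\|^2$ by $2h_i-h_i^2$. Hence
\[
G=\E\bar h(W),\qquad\text{and so}\qquad \E y(W)\le G-1 .
\]
Task $i$ lowers $y$ by $h_i/n$, so $\E y(\Delta)=G/n$. The step $\Delta$ has
nonnegative inner product with every point of $K_0$. Testing against the points
$-\one+u$ with $u\perp\one$ and $\|u\|\le\rho$ gives
$\rho N(\Delta)\le n\,y(\Delta)$. As $N$ is a seminorm, its balance equation
gives
\begin{equation}
\label{eq:Nbalance}
\E[N(W^+)-N(W)]=\E[N(W)-N(W+\Delta)]\le\E N(\Delta)\le G/\rho .
\end{equation}
Since $W+\Delta\in K_0$, we have $\E N(W+\Delta)\le\rho(G-1+G/n)$.
With~\eqref{eq:Nbalance} and $G\le2$,
\begin{equation}
\label{eq:Nsize}
\max\{\E N(W),\ \E N(W^+)\}\le\rho(G-1+6\eta)\le2\rho .
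\end{equation}
The left side is nonnegative, so $G\ge1/2$.

\paragraph{Coordinate updates increase $N$.}
Write $N=N(W)$ and $u(W)=N\hat u$, where $\hat u\perp\one$ is a unit vector,
chosen arbitrarily if $N=0$. The component of $u(W^+)$ along $\hat u$ is
$N+h_I\hat u_I$. The orthogonal component has length
\[
s=h_I\sqrt{1-1/n-\hat u_I^2}.
\]
Put $X=N(W^+)-N-h_I\hat u_I$. Then $X\ge0$ and $s^2\le2X\,N(W^+)$. By
Cauchy--Schwarz,
\begin{equation}
\label{eq:CS}
(\E s)^2\le2\,\E X\cdot\E N(W^+).
\end{equation}
Because $h_i=(1+y-N\hat u_i)_+$, we have $|h_i-(1+y)_+|\le N|\hat u_i|$. Using
$\sum_i\hat u_i=0$ and $\sum_i\hat u_i^2=1$,
\[
\frac1n\sum_ih_i\hat u_i\ge-\frac Nn,\qquad \max_ih_i\le\bar h+N .
\]
The first bound, with~\eqref{eq:Nbalance} and~\eqref{eq:Nsize}, gives
\[
\E X\le\frac G\rho+\frac{2\rho}n=\frac{G+2\eta}\rho .
\]
The second, with $\sqrt a\ge a$ on $[0,1]$, gives
\[
\E s\ge\E\Big[\bar h-\frac{2\bar h+N}n\Big]\ge G-\frac{4+2\rho}n\ge G-\eta>0 ,
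\]
where we used $4+2\rho\le\rho^2$ for $\rho^2\ge12$. Substituting
into~\eqref{eq:CS},
\[
(G+2\eta)(G-4\eta)\le(G-\eta)^2\le2(G+2\eta)(G-1+6\eta).
\]
Thus $G\ge2-16\eta$. Since $R^\star\le1/2$ and
$n\ge\frac{144}{145}\cdot\frac1{2p}$,
\[
\frac G{R^\star}\ge4-\frac{32}{\sqrt n}\ge4-46\sqrt p .
\]
This completes the proof of Theorem~\ref{thm:frequency}.\qed

\end{document}
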